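# Choosing How Much Misspecification to Allow For: A Complete Class Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-MSE estimators of Bonhomme and Weidner (2022) are optimal among asymptotically linear estimators when the size ε of the misspecification neighborhood is known. We ask what is optimal when the size is unknown and any estimator is allowed, provided that one estimated model is used for all targets. For locally quadratic neighborhoods we prove a complete class theorem. Every procedure is matched or beaten in worst-case relative MSE, at all true sizes simultaneously, by a minimum-MSE estimator with a *non-random* ε. This holds if and only if the Hessian has no isolated positive eigenvalue of finite multiplicity, a condition that we verify in a random-effects probit model. The minimax choice over a range of sizes is then exactly the geometric mean of the endpoints. For compact Hessians we determine, up to universal constants, what a data-driven rule can gain. For neighborhoods built from an arbitrary norm, the same formula with a suitable weight matrix attains the exact minimax relative MSE over all models.

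## 1. Introduction

A structural model is usually estimated once and then used to answer many questions, some of which are posed only later. If the model may be misspecified, the answers depend on how much misspecification the researcher allows for. Bonhomme and Weidner (2022, BW hereafter) derive the adjustment that minimizes worst-case mean squared error (MSE) for one target, in a neighborhood of given size ε. They leave aside data-driven choices of ε, and recommend reporting estimates along a range of values.

This leaves open whether their family of estimators is the right one to report. Specification tests, cross-validation and hierarchical priors all try to learn ε from the data. The resulting estimators are not asymptotically linear, so BW's optimality theorem does not cover them. For a single target they can do much better than any fixed ε.

In this paper, we allow for all such procedures. We impose one requirement: the estimate of a linear combination of targets must be the same combination of their estimates. Plugging in an estimated model has this property, and so does reporting posterior means. We call such a procedure a *fit*. Its *regret* at ε is the largest ratio, across targets, of its worst-case MSE to the one BW achieve with knowledge of ε.

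Our main result is that BW's one-parameter family is a complete class. For every fit there is a constant $s$ such that the BW estimator tuned to $s$ has no larger regret at any ε. The necessary and sufficient condition is that the Hessian have no isolated positive eigenvalue of finite multiplicity. Under this condition, the curve that BW recommend plotting already contains every attainable optimal trade-off. If the size is only known to lie in an interval, the best point on the curve is the geometric mean of the endpoints.

Two further theorems complete the analysis. The first treats compact Hessians, where the condition fails, and gives a data-driven rule that is optimal up to a universal constant. The second treats neighborhoods that are not quadratic. It gives the exact best regret that can be guaranteed across models, and shows that BW's quadratic formula attains it.

**Related work and outline.** That one ridge estimator is minimax among linear estimators for all linear functionals on a *known* ellipsoid is due to Speckman (1979) and Li (1982). Donoho (1994) shows that the linear minimax risk for one functional is within a factor $5/4$ of the unrestricted one. Armstrong and Kolesár (2021) and Andrews, Li and Shang (2026) obtain efficiency bounds under misspecification for other criteria.

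Adaptation for a single target is studied by Lepski (1990), Cai and Low (2005), and Armstrong, Kline and Sun (2025). Our criterion is the adaptation regret of the last paper, maximized over targets.

The tension between one estimate and many targets appears in Efron and Morris (1972) and in the impossibility theorem of Bickel and Ritov (2003) for plug-in estimators. Derumigny and Schmidt-Hieber (2023) prove related lower bounds on the bias-variance trade-off. These papers do not identify a complete class or an exactly optimal rule for our problem.

Our proofs use the random-sign priors of minimax testing (Ingster and Suslina, 2003). Section 4 is related to the complemented subspace theorem (Lindenstrauss and Tzafriri, 1971; Kalton, 2008). Its averaging over tensor factors was suggested by port-based teleportation (Ishizaka and Hiroshima, 2008).

Section 2 describes the framework. Section 3 concerns the size of the neighborhood and Section 4 its shape. Section 5 gives two illustrations, and Section 6 concludes. Proofs are in the appendix.

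## 2. Framework of analysis

### 2.1 Setup

In BW the data are i.i.d. with density $f_{\beta,\pi}$, and $\pi$ is close to a parametric reference model $\pi(\gamma)$. We use local units. The parameter $\theta$ is $\sqrt n$ times the deviation from the reference model, and our $\epsilon$ is their $n\epsilon$.

In the locally quadratic case, which covers Euclidean and Kullback–Leibler (KL) neighborhoods, $\theta$ lies in a separable Hilbert space $\mathcal T$ and the neighborhood is $|\theta|^2\le\epsilon$. We remove from $\mathcal T$ the directions absorbed by $\gamma$. Let $A\theta$ be the score in direction $\theta$, net of its projection on the score for $(\beta,\gamma)$. Then $H=A^*A$ is BW's projected Hessian. We assume that it is bounded and nonzero.

The limit experiment consists of a Gaussian process with

$$Z(v)\sim N(\langle v,A\theta\rangle,|v|^2),\qquad \frac{dP_\theta}{dP_0}=\exp\{Z(A\theta)-|A\theta|^2/2\}.\tag{1}$$

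Estimators may be randomized. A target with projected gradient $u\in\mathcal T$ is represented by $\langle u,\theta\rangle$. If the target also varies with $(\beta,\gamma)$, the same variance term is added to the MSE of every BW estimator. This moves their relative MSEs toward one, so we omit it.

The estimator $Z(v)$ has worst-case MSE $\epsilon|u-A^*v|^2+|v|^2$. BW's minimum is

$$M_\epsilon(u)=\min_v\{\epsilon|u-A^*v|^2+|v|^2\}=\langle u,(H+\epsilon^{-1}I)^{-1}u\rangle .\tag{2}$$

Their estimator tuned to size $s$ is

$$\widehat\delta_s(u)=Z\big(A(H+s^{-1}I)^{-1}u\big).$$

We include the endpoint $\widehat\delta_0=0$ and, when $H$ has closed range, the endpoint $\widehat\delta_\infty(u)=Z(AH^\dagger u)$.

A **fit** is any linear map $u\mapsto\widehat\delta(u)$ from $\mathcal T$ to random variables, defined up to null sets. Its dependence on the data is unrestricted. Its **regret** is

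$$\rho(\widehat\delta,\epsilon)=\sup_{u\ne0}\ \sup_{|\theta|^2\le\epsilon}\frac{E_\theta\big(\widehat\delta(u)-\langle u,\theta\rangle\big)^2}{M_\epsilon(u)}.\tag{3}$$

One fit **dominates** another if its regret is no larger at every $\epsilon>0$. A family of fits is **complete** if every fit is dominated by one of its members.

Lower bounds in (1) apply to arbitrary sequences of estimated models, by the following standard argument.

**Lemma 1.** *Let the model be differentiable in quadratic mean, jointly in $(\beta,\gamma)$ and along each finite-dimensional subspace of a dense subspace $\mathcal T_0\subset\mathcal T$. Let $\widehat\delta_n(u)$ be statistics that are linear in $u\in\mathcal T_0$. Define their asymptotic regret by (3), with $u,\theta\in\mathcal T_0$ and with numerator*

$$\sup_h\,\sup_{b>0}\,\limsup_n E_{n,h,\theta}\min\{b,(\widehat\delta_n(u)-\langle u,\theta\rangle)^2\},$$

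*where $h$ is the local parameter for $(\beta,\gamma)$. Then some fit in (1) has no larger regret at every $\epsilon$.*

### 2.2 Heuristic argument and a linearization lemma

Suppose that a covariate defines $N$ cells, with $Z_j=\theta_j+\xi_j$ in cell $j$. Let $\theta_j=ba_j$, where $a_j=\pm N^{-1/2}$. The contrast $\sum_ja_jZ_j$ estimates $b$ with unit variance. A researcher whose only target is $\sum_ja_j\theta_j$ can inspect this contrast and decide how much to shrink it.

A fit must serve all sign patterns at once, and must do so additively. For large $N$ this forces its average response to the contrast to be linear, as the next lemma shows.

**Lemma 2.** *Fix an $m\times p$ matrix $A$. For each $N$, let $Z_j=A\theta_j+\xi_j$, $j\le N$, with $\xi_j$ i.i.d. $N(0,I_m)$. Let $\widehat\theta_1,\dots,\widehat\theta_N$ be arbitrary randomized estimators based on all cells, with $N^{-1}\sum_jE_0|\widehat\theta_j|^2\le B$ for a constant $B$. Then there is one matrix $J$ such that, for all $u,\theta\in\mathbb R^p$,*

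$$\big(u'(I-JA)\theta\big)^2+|J'u|^2\le\limsup_N E\Big(\sum_ja_ju'\widehat\theta_j-u'\theta\Big)^2 .$$

*On the right, $a$ is uniform on $\{\pm N^{-1/2}\}^N$ and the data are generated with $\theta_j=a_j\theta$.*

The matrix $J$ does not depend on $\theta$. The lemma therefore applies to all neighborhoods simultaneously, with no loss in constants.

## 3. Locally quadratic case: the size of the neighborhood

### 3.1 A complete class theorem

At a point $\lambda$ of the spectrum $\sigma(H)$, the worst-case MSE of $\widehat\delta_s$ has weight $(\epsilon+\lambda s^2)/(1+\lambda s)^2$, and $M_\epsilon$ has weight $\epsilon/(1+\lambda\epsilon)$. Taking the ratio gives

$$\rho(\widehat\delta_s,\epsilon)=\sup_{\lambda\in\sigma(H)\setminus\{0\}}R(\lambda,s,\epsilon),\qquad R(\lambda,s,\epsilon)=1+\frac{\lambda(s-\epsilon)^2}{\epsilon(1+\lambda s)^2},\tag{4}$$

with $R(\lambda,\infty,\epsilon)=1+1/(\lambda\epsilon)$. Recall that the essential spectrum $\sigma_{\rm ess}(H)$ is the spectrum without its isolated eigenvalues of finite multiplicity.

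**Condition E.** $H$ has no isolated positive eigenvalue of finite multiplicity.

**Theorem 1.**

*(i) For every fit $\widehat\delta$ there is a non-random $s\in[0,\infty]$ such that*

$$\rho(\widehat\delta,\epsilon)\ge R(\lambda,s,\epsilon)\quad\text{for all }\epsilon>0\text{ and all }\lambda\in\sigma_{\rm ess}(H)\setminus\{0\}.$$

*(ii) The family $\{\widehat\delta_s\}$ is complete if and only if Condition E holds.*

*(iii) Under Condition E, for $0<s<\infty$, any fit that dominates $\widehat\delta_s$ has the same regret as $\widehat\delta_s$ at every $\epsilon$.*

Condition E arises naturally when the misspecification can vary with a continuously distributed covariate, as in BW's Corollary 4. Before $(\beta,\gamma)$ is projected out, the spectral projections of the Hessian commute with multiplication by indicators of covariate sets. They therefore have rank zero or infinity. Projecting out $(\beta,\gamma)$ is a finite-rank change, which can add only finitely many eigenvalues in each gap of the spectrum. Section 5.1 gives an example with no gaps.

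Under Condition E, any criterion that is monotone in the regret function can be optimized over constants $s$. This includes average regret under a prior on $\epsilon$. The minimax criterion has an explicit solution.

**Corollary 1.** *Let $0<\epsilon_-<\epsilon_+$ and $s_*=\sqrt{\epsilon_-\epsilon_+}$. Suppose that Condition E holds, or that $1/s_*\in\sigma_{\rm ess}(H)$. Then $\widehat\delta_{s_*}$ attains*

$$\rho^*:=\inf_{\widehat\delta}\sup_{\epsilon\in[\epsilon_-,\epsilon_+]}\rho(\widehat\delta,\epsilon)=1+(\sqrt{\epsilon_+}-\sqrt{\epsilon_-})^2\max_{\lambda\in\sigma(H)}\frac{\lambda}{(1+\lambda s_*)^2}.$$

*When $1/s_*\in\sigma(H)$, this equals $(\sqrt{\epsilon_+}+\sqrt{\epsilon_-})^2/(4s_*)$.*

For example, BW describe KL sizes of $0.1$ and $1$ as mild and large. Over this range the rule selects $0.32$, and its worst-case MSE exceeds the known-size benchmark by at most 37%, for every target.

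### 3.2 The efficiency bound without asymptotic linearity

After their Theorem 1, BW raise the possibility that it holds without asymptotic linearity and regularity. For one target this fails in general, since linear estimators of a bounded normal mean are not minimax. For fits it holds in the following form, in every model.

**Proposition 1.** *For every fit, every $\epsilon$, and every infinite-dimensional subspace $\mathcal U\subset\mathcal T$, the supremum in (3) restricted to $u\in\mathcal U$ is at least one.*

### 3.3 When the data can help

Now let $H$ be compact, with positive eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. Put $\tau_j=1/\lambda_j$. Up to a constant, these are the sizes that BW calibrate from the power of specification tests.

For $r\ge1$, call direction $j$ *contested* if $r\epsilon_-<\tau_j\le\epsilon_+/r$. List the contested values as $\tau_{(1)}\ge\dots\ge\tau_{(m)}$, and define

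$$L_i=1+\log\frac{\tau_{(i)}}{r\epsilon_-},\qquad\Psi(r)=\max_{i\le m}\{\sqrt{iL_i}+L_i\},\qquad r_*=\inf\{r\ge1:\Psi(r)\le r\}.$$

An empty maximum is zero. The function $\Psi$ is non-increasing.

**Theorem 2.** *There is a universal constant $C$ such that, for every compact $H$ and every range $[\epsilon_-,\epsilon_+]$, the minimax regret satisfies $r_*/11\le\rho^*\le Cr_*$.*

The upper bound is attained by a sequence of score tests. Set $r=2r_*$ and $Z_j=\sqrt{\tau_j}\,Z(Ae_j)$. Let $\hat\imath$ be the first $i\le m$ for which

$$T_i:=\sum_{l\le i}(Z_{(l)}^2-1)>7r,$$

with $\hat\imath=m+1$ if there is none. Retain the directions with $\tau_j\le r\epsilon_-$ and the contested directions $(i)$ with $i\ge\hat\imath$. Report

$$\widehat\delta(u)=\sum_{j\text{ retained}}\langle u,e_j\rangle\sqrt{\tau_j}\,Z_j.\tag{5}$$

Theorem 2 also shows how many directions it takes for the gain to disappear. Let $\Lambda=\epsilon_+/\epsilon_-$. If at least $\Lambda$ of the $\tau_j$ are within a factor two of $s_*$, then $r_*\ge\sqrt\Lambda/2$. By (4), the regret of $\widehat\delta_{s_*}$ on the range never exceeds $\sqrt\Lambda$. The geometric mean is then optimal up to a constant.

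## 4. The shape of the neighborhood

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. It measures misspecification at one covariate value. Following BW's treatment of covariates, we aggregate squared distances across covariate cells. After rescaling by the radius and the cell probabilities, the neighborhood is

$$\|\theta\|^2:=\sum_{c=1}^N\|\theta_c\|^2\le1,\qquad\text{with dual norm }\|u\|_*^2=\sum_{c=1}^N\|u_c\|_*^2 .$$

A *model* is a number of cells $N$ together with a matrix $A$ acting on $\mathbb R^{N\times d}$. Regret is defined as in (3), with benchmark

$$M(u)=\min_v\{\|u-A^*v\|_*^2+|v|^2\}.$$

The minimizing $v$ is in general not linear in $u$, so the tailored estimators no longer form a fit.

For a $d\times d$ matrix $\Omega$ with $z'\Omega z>0$ for all $z\ne0$, not necessarily symmetric, define

$$\widehat\delta_\Omega(u)=Z\big(A(H+I_N\otimes\Omega)^{-1}u\big),\qquad\kappa(\Omega)=\max_{z\neq0}\frac{\|z\|^2+\|\Omega z\|_*^2}{2z'\Omega z}.$$

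This is BW's formula with weight matrix $\Omega$. The sets $\{\Omega:\kappa(\Omega)\le t\}$ are convex and compact. Let $\Omega_*$ minimize $\kappa(\Omega)$, and write $\kappa=\kappa(\Omega_*)$.

**Theorem 3.** *In every model, $\widehat\delta_{\Omega_*}$ has regret at most $\kappa^2$. Moreover,*

$$\sup_{\text{models}}\ \inf_{\text{fits}}\ \text{regret}=\kappa^2 .$$

*The supremum is unchanged if $H$ is restricted to multiples of $Q\otimes I_d$, with $Q$ an orthogonal projection.*

The restricted models are multivariate regressions with an additive specification error, where $Q$ forms the residuals. The competing fits may be nonlinear and may depend on the model, whereas $\Omega_*$ depends only on the norm.

**Examples.** If the norm is invariant under a finite group of orthogonal matrices $G$, then averaging $G'\Omega_*G$ gives an invariant minimizer.

First consider a mixture model with finitely many equally likely latent types. Take any norm on perturbations of their probabilities that is invariant to relabeling, such as total variation or a density-ratio bound. The only invariant operators on vectors summing to zero are multiples of the identity. Hence BW's KL estimator, with a suitable size, is minimax in the sense of Theorem 3 for all of these neighborhoods.

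Next consider the supremum norm on $\mathbb R^d$. Invariance gives $\Omega=\omega I$, and $2\kappa(\omega I)$ is the largest eigenvalue of $\left(\begin{smallmatrix}1/\omega&1\\1&\omega d\end{smallmatrix}\right)$. This eigenvalue is at least $1+(1/\omega+\omega d)/2\ge1+\sqrt d$, with equality at $\omega=d^{-1/2}$. The exact minimax regret is therefore $(1+\sqrt d)^2/4$. □

## 5. Illustrations: binary choice models

### 5.1 Panel data binary choice

Let $Y_t=1\{\beta X_t+\alpha+U_t\ge0\}$ for $t\le T$, with $T\ge2$, $\beta\ne0$, and independent standard normal $U_t$. The vector $X$ has finite variance and a positive density on $\mathbb R^T$. Under the reference model, $\alpha$ is non-degenerate normal and independent of $X$. The KL neighborhood allows the law of $\alpha$ given $X$ to be non-normal and to depend on $X$.

We verify Condition E. Let $H^\circ$ be the Hessian before $(\beta,\gamma)$ is projected out. It acts separately at each $x$ through a finite-rank operator $H^\circ(x)$, whose largest eigenvalue $\lambda_1(x)$ is continuous. Eigenfunctions supported on disjoint sets near $x$ show that $\lambda_1(x)\in\sigma_{\rm ess}(H^\circ)$. Writing $g$ for the probability of $Y=y$ given $(\alpha,x)$, we have

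$$\lambda_1(x)\le\operatorname{tr}H^\circ(x)=\sum_yE[g(y\mid\alpha,x)\mid Y=y,X=x]-1 .$$

Set $\beta x_t=m$ for all $t$, and let $m\to\infty$. The term for $y=(1,\dots,1)$ is at most one. For any $K$, each other term is at most

$$\Phi(-K)+\frac{P(m+\alpha\le K)}{c_K\,P(K+1\le m+\alpha\le K+2)},$$

where $c_K>0$ bounds $g$ from below on the event in the denominator. The ratio tends to zero because $\alpha$ is normal. Since $K$ is arbitrary, $\inf_x\lambda_1(x)=0$.

By continuity, $\sigma_{\rm ess}(H^\circ)=[0,\|H^\circ\|]$. Now $0\preceq H\preceq H^\circ$ and $H^\circ-H$ has finite rank, so Weyl's theorem gives $\sigma(H)=\sigma_{\rm ess}(H)=[0,\|H^\circ\|]$.

Thus every way of estimating this model, including any use of a Hausman pretest, is locally dominated by a BW estimator with a fixed size.

### 5.2 Cross-sectional binary choice

Let $Y=1\{X'\beta+\alpha\ge0\}$ with a standard normal reference law, and maintain independence of $\alpha$ and $X$. Suppose that $V=X'\beta$ is supported on a compact interval, with a density bounded above and away from zero. Then

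$$\langle\theta,H^\circ\theta\rangle=E\left[\frac{\big(\int_{-V}^\infty\theta\,d\Phi\big)^2}{\Phi(V)\Phi(-V)}\right].$$

Up to weights bounded above and below and a finite-rank term, this is the squared norm of the integration operator applied to $\theta$. Hence $\lambda_j\asymp j^{-2}$.

Fix $\epsilon_-$ and let $\Lambda=\epsilon_+/\epsilon_-$ grow. The equation for $r_*$ becomes $r^2\asymp(\Lambda/r)^{1/2}\log\Lambda$, so

$$\rho^*\asymp\Lambda^{1/5}(\log\Lambda)^{2/5}.$$

By (4), the best fixed size has regret of order $\Lambda^{1/2}$. In this model the data-driven rule (5) is a substantial improvement.

## 6. Conclusion

When one estimated model must serve all targets, the spectrum of the Hessian determines whether the degree of misspecification should be learned from the data. Without isolated positive eigenvalues of finite multiplicity, the fixed-size estimators of BW form a complete class and the geometric mean is minimax. With a compact Hessian, the attainable gain can be computed from the eigenvalues.

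These results are local and concern point estimation. They rely on a worst case over targets, which includes contrasts between many small subpopulations. They do not rule out adaptation for one target chosen in advance.

## Appendix: Proofs

### A.1 Proof of Lemma 1

We may assume that the asymptotic regret is finite for some $\epsilon$. Then each $\widehat\delta_n(u)$ is tight under the reference model. Take a countable subset of $\mathcal T_0$ with dense span. Along a subsequence, the corresponding statistics and normalized projected scores $Z_n$ converge jointly in law, to $(\widehat\delta,Z)$ say.

For $\theta$ in the span, choose $h$ to cancel the projection of its score on the score for $(\beta,\gamma)$. The log-likelihood ratio is then $Z_n(A\theta)-|A\theta|^2/2+o_P(1)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and monotone convergence in $b$ give the required risk bounds for $u$ and $\theta$ in the span.

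In particular, $E_0\widehat\delta(u)^2$ is bounded by a multiple of $|u|^2$, so $\widehat\delta$ extends continuously to $\mathcal T$. Fatou's lemma extends the risk bounds to all $u$ and $\theta$. ∎

### A.2 Proof of Lemma 2

Treat $(a,Z)$ as the data and put $\zeta=\sum_ja_jZ_j\sim N(A\theta,I_m)$. The likelihood ratio against $\theta=0$ is $\exp(\zeta'A\theta-|A\theta|^2/2)$, so $\zeta$ is sufficient. Let

$$F_N(\zeta)=E_0\Big[\sum_ja_j\widehat\theta_j\,\Big|\,\zeta\Big].$$

By Jensen's inequality, $u'F_N(\zeta)$ has no larger MSE than $\sum_ja_ju'\widehat\theta_j$, for all $u$ and $\theta$.

Let $g$ have unit norm in $L^2(N(0,I_m))$, with Hermite components $g_k$ of degree $k$. Under $\theta=0$, the signs $a$ are independent of $(Z,\widehat\theta)$. Hence

$$E_0[gF_N]=\sum_jE_0[\widehat\theta_jG_j],\qquad G_j=E_a\Big[a_j\,g\Big(\sum_la_lZ_l\Big)\Big].$$

Let $\tilde a$ be an independent copy of $a$ and put $\varrho=a'\tilde a$. Given $(a,\tilde a)$, the two contrasts are standard normal vectors with correlation $\varrho$. Mehler's formula gives

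$$\sum_jE_0G_j^2=\sum_k\|g_k\|^2\,E\varrho^{k+1}.$$

The moment $E\varrho^{k+1}$ is zero for even $k$ and equals $1/N$ for $k=1$. For odd $k\ge3$ it is at most $E\varrho^4\le3/N^2$. By Cauchy–Schwarz, $|E_0[gF_N]|\le\sqrt B$ for linear $g$, and $|E_0[gF_N]|\le\sqrt{3B/N}$ whenever $g_1=0$.

Thus $F_N(\zeta)=J_N\zeta+o(1)$ in $L^2$, with $J_N$ bounded. Along a subsequence, $F_N(\zeta)\to J\zeta$ almost everywhere. Fatou's lemma under $N(A\theta,I_m)$ completes the proof. ∎

We will use the following scalar form. For a finitely supported unit vector $a$, write $u(a)=\sum_j a_ju_j$ and $w(a)=\sum_j a_jw_j$.

**Lemma A1.** *Let $\widehat\delta$ be a fit and $q>0$. Let $u_j,w_j\in\mathcal T$, $j\ge1$, satisfy $\langle u_j,w_k\rangle=1\{j=k\}$, $|Aw(a)|^2\le q$ for all $a$, and $\sup_jE_0\widehat\delta(u_j)^2<\infty$. Then there is $c\in[0,1]$ such that, for all real $b$,*

$$(1-c)^2b^2+c^2/q\le\sup_aE_{b\,w(a)}\big(\widehat\delta(u(a))-b\big)^2 .$$

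*Proof.* In the submodel $\sum_{j\le N}\theta_jw_j$, the vector $(Z(Aw_j))_{j\le N}\sim N(G\theta,G)$ is sufficient, and its Gram matrix satisfies $G\preceq qI$. This vector can be simulated from $\tilde Z\sim N(\sqrt q\,\theta,I_N)$, by adding independent $N(0,G-G^2/q)$ noise to $G\tilde Z/\sqrt q$.

So there are randomized estimators based on $\tilde Z$ that have the same joint law as $(\widehat\delta(u_j))_{j\le N}$, for every $\theta$. Apply Lemma 2 with $p=m=1$ and set $c=J\sqrt q$. Moving $c$ to the nearest point of $[0,1]$ does not increase the minimal bound needed: if $c>1$ or $c<0$, both $(1-c)^2$ and $c^2$ decrease. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Write $\rho(\epsilon)=\rho(\widehat\delta,\epsilon)$. We may assume that $\rho$ is finite somewhere, and we consider only sizes at which it is finite. Note that $R=1+\varphi^2$, where

$$\varphi(\lambda,s,\epsilon)=\sqrt{\lambda/\epsilon}\;\frac{s-\epsilon}{1+\lambda s}$$

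is continuous and strictly increasing in $s\in[0,\infty]$ for $\lambda>0$.

**Part (i), one spectral point.** Fix $\lambda>0$ in $\sigma_{\rm ess}(H)$; if there is none, the claim is empty. For $0<\eta<\lambda$, the spectral subspace of $[\lambda-\eta,\lambda+\eta]$ is infinite-dimensional. Apply Lemma A1 to an orthonormal sequence $u_j=w_j$ in this subspace, with $q=\lambda+\eta$. Taking $b=\sqrt\epsilon$, we obtain one $c\in[0,1]$ with

$$(1-c)^2\epsilon+\frac{c^2}{\lambda+\eta}\le\rho(\epsilon)\,\frac{\epsilon}{1+(\lambda-\eta)\epsilon}\qquad\text{for all }\epsilon .$$

Let $\eta\to0$ along a sequence on which $c$ converges, and write the limit as $\lambda s_\lambda/(1+\lambda s_\lambda)$ with $s_\lambda\in[0,\infty]$. Then

$$R(\lambda,s_\lambda,\epsilon)\le\rho(\epsilon)\qquad\text{for all }\epsilon.\tag{A1}$$

In particular, $\rho\ge1$.

**Part (i), all spectral points.** Let $I(\epsilon)$ be the set of $s\in[0,\infty]$ with $R(\lambda,s,\epsilon)\le\rho(\epsilon)$ for all positive $\lambda\in\sigma_{\rm ess}(H)$. It is a compact interval containing $\epsilon$. Compact intervals that meet pairwise have a common point, so it suffices to show that $I(\epsilon_1)$ meets $I(\epsilon_2)$ when $\epsilon_1<\epsilon_2$.

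Put $b_k=\sqrt{\rho(\epsilon_k)-1}$. By (A1), $b_1$ and $b_2$ are not both zero. Define $t>0$ and $s\in[\epsilon_1,\epsilon_2]$ by

$$s-\epsilon_1=t\,b_1\sqrt{\epsilon_1},\qquad\epsilon_2-s=t\,b_2\sqrt{\epsilon_2}.$$

Neither depends on $\lambda$. With $w=t\sqrt\lambda/(1+\lambda s)$, we have

$$\varphi(\lambda,s,\epsilon_1)=wb_1,\qquad\varphi(\lambda,s,\epsilon_2)=-wb_2 .$$

Suppose that $w>1$. By (A1), $\varphi(\lambda,s_\lambda,\epsilon_1)\le b_1$, so $s_\lambda\le s$, strictly if $b_1>0$. Likewise $\varphi(\lambda,s_\lambda,\epsilon_2)\ge-b_2$, so $s_\lambda\ge s$, strictly if $b_2>0$. This is a contradiction. Hence $w\le1$ for every $\lambda$, and $s\in I(\epsilon_1)\cap I(\epsilon_2)$.

**Part (ii), sufficiency.** Under Condition E, part (i) and (4) show that $\widehat\delta_s$ dominates $\widehat\delta$. If $s=\infty$, then $1+1/(\lambda\epsilon)\le\rho(\epsilon)<\infty$ bounds the positive spectrum away from zero, so $\widehat\delta_\infty$ is defined.

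**Part (ii), necessity.** Let $\lambda_0>0$ be an isolated eigenvalue, with orthonormal eigenbasis $e_1,\dots,e_k$. Put $s=1/\lambda_0$ and fix $\epsilon_1<s<\epsilon_2$. We construct a fit that is strictly better than $\widehat\delta_s$ at both sizes.

Write $u=u_0+u_1$, where $u_0$ is the component in the eigenspace, identified with a vector in $\mathbb R^k$. Let $\zeta=(Z(Ae_j)/\sqrt{\lambda_0})_{j\le k}$. Then $\zeta\sim N(\mu,I_k)$, with $|\mu|^2\le\lambda_0\epsilon_2$ on both neighborhoods, and $\widehat\delta_s(u_0)=u_0'\zeta/(2\sqrt{\lambda_0})$. Choose $\nu\in(0,1/2)$ with $(1-2\nu)\lambda_0\epsilon_2<1/2$, and set

$$\widetilde\delta(u)=\widehat\delta_s(u)-\eta\,\lambda_0^{-1/2}\,(u_0'\zeta)\,e^{\nu|\zeta|^2/2}.$$

Because $\nu<1/2$, the added term has second moment $O(\eta^2)$, uniformly over unit $u$ and the neighborhoods.

Weighting by $e^{\nu|\zeta|^2/2}$ turns $N(\mu,I)$ into $N(\mu/(1-\nu),I/(1-\nu))$. So for a unit vector $u=u_0$, the derivative of the MSE at $\eta=0$ is

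$$-\frac{Ee^{\nu|\zeta|^2/2}}{\lambda_0(1-\nu)^2}\Big[(1-\nu)-(1-2\nu)(u_0'\mu)^2\Big].$$

This is negative and bounded away from zero.

The function $\lambda/(1+\lambda s)^2$ has its unique maximum at $\lambda_0$, which is isolated in the spectrum. Also, $M_\epsilon(u)$ is bounded above and below on unit vectors. It follows that there are $c,C>0$ such that, for unit $u$, $\epsilon\in\{\epsilon_1,\epsilon_2\}$ and $|\theta|^2\le\epsilon$,

$$E_\theta\big(\widetilde\delta(u)-\langle u,\theta\rangle\big)^2-R(\lambda_0,s,\epsilon)M_\epsilon(u)\le-c|u_1|^2-c\eta|u_0|^2+C\eta|u_1|+C\eta^2 .$$

Since $C\eta|u_1|\le c|u_1|^2/2+C^2\eta^2/(2c)$, the right side is uniformly negative for small $\eta>0$. Thus $\rho(\widetilde\delta,\epsilon_i)<R(\lambda_0,s,\epsilon_i)$ for $i=1,2$.

By monotonicity of $\varphi$, each $\widehat\delta_{s'}$ with $s'\ge s$ has regret at least $R(\lambda_0,s,\epsilon_1)$ at $\epsilon_1$. Each one with $s'\le s$ has regret at least $R(\lambda_0,s,\epsilon_2)$ at $\epsilon_2$. None dominates $\widetilde\delta$.

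**Part (iii).** A fit that dominates $\widehat\delta_s$ is itself dominated by some $\widehat\delta_{s'}$. Then $\rho(\widehat\delta_{s'},s)\le1$, which forces $s'=s$ by (4).

**Corollary 1.** The function $(s_*-\epsilon)^2/\epsilon$ is convex and equals $(\sqrt{\epsilon_+}-\sqrt{\epsilon_-})^2$ at both endpoints. With (4), this gives the stated regret for $\widehat\delta_{s_*}$.

For any other fit, take $s$ from part (i). Evaluate at $\epsilon_-$ if $s\ge s_*$, and at $\epsilon_+$ otherwise. Monotonicity of $\varphi$ gives the same expression as a lower bound, with the supremum taken over positive $\lambda\in\sigma_{\rm ess}(H)$. The two bounds agree under either hypothesis, since $\lambda/(1+\lambda s_*)^2$ is maximized at $\lambda=1/s_*$. ∎

### A.4 Proof of Proposition 1

Choose $u_j\in\mathcal U$ inductively so that $M_\epsilon(u_j)=1$ and $w_j=(H+\epsilon^{-1}I)^{-1}u_j$ is orthogonal to $w_k$ and $Hw_k$ for all $k<j$. Each step imposes finitely many linear constraints. Then

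$$\langle u_j,w_k\rangle=1\{j=k\},\qquad M_\epsilon(u(a))=1,\qquad|Aw_j|^2+|w_j|^2/\epsilon=1 .$$

Given $\eta>0$, pass to a subsequence on which $|Aw_j|^2\in[q-\eta,q]$ for some $q>0$. With $b^2=1/(1-q+\eta)$, we have $|b\,w(a)|^2\le\epsilon$. If the restricted regret is finite, Lemma A1 shows that it is at least

$$\min_c\{(1-c)^2b^2+c^2/q\}=\frac1{b^{-2}+q}=\frac1{1+\eta}.$$

Let $\eta\to0$. ∎

### A.5 Proof of Theorem 2

The $Z_j$ are independent $N(\mu_j,1)$, with $\mu_j=\langle\theta,e_j\rangle/\sqrt{\tau_j}$.

**Lower bound.** Let a fit have regret at most $\rho$ throughout the range. The minimax risk for a bounded normal mean is at least $4/5$ of the linear minimax risk (Donoho, Liu and MacGibbon, 1990). Restricting to one eigendirection gives $\rho\ge4/5$. Put $r=11\rho\ge1$. We show that $\Psi(r)\le r$.

Fix $i$, consider the first $i$ contested directions, and set $\widehat\mu_j=\widehat\delta(e_j)/\sqrt{\tau_j}$. The bound at $\epsilon_-$ gives

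$$E_0\widehat\mu_j^2\le\rho\epsilon_-/\tau_j\le e^{1-L_i}/11\le e^{-L_i}/4 .$$

On these directions draw $\mu_j=\pm\eta$ with independent signs, where $i\eta^2=4\rho$. Set all other components of $\theta$ to zero. Then $|\theta|^2\le4\rho\epsilon_+/r\le\epsilon_+$.

The target $u=\sum_j\mu_je_j/\sqrt{\tau_j}$ has value $4\rho$, and $M_{\epsilon_+}(u)\le4\rho$. The bias of $\widehat\delta(u)=\mu'\widehat\mu$ is therefore at most $2\rho$, so $E\,\mu'\widehat\mu\ge2\rho$.

On the other hand, $E\,\mu'\widehat\mu=\sum_jE_0[\widehat\mu_jG_j]$, where $G_j$ is the prior mean of $\mu_j\,dP_\theta/dP_0$. Direct calculation gives

$$E_0G_j^2=\eta^2\sinh(\eta^2)\cosh^{i-1}(\eta^2)\le\eta^4\cosh^i(\eta^2).$$

By Cauchy–Schwarz, $2\rho\le2\rho\,e^{-L_i/2}\cosh^{i/2}(\eta^2)$. Since $\log\cosh x\le\min\{x,x^2/2\}$, we obtain $L_i\le\min\{4\rho,8\rho^2/i\}$. Hence $\sqrt{iL_i}+L_i<7\rho<r$, and so $r_*\le11\rho$.

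**Upper bound.** With $r=2r_*$ we have $\Psi(r)\le r$, and hence $m\le r^2$. Fix $\epsilon$ in the range and $|\theta|^2\le\epsilon$. Let $D(u)$ be the error of (5). By (2), it suffices to prove

$$E\,D(A^*v)^2\le Cr|v|^2\qquad\text{and}\qquad E\,D(f)^2\le Cr\epsilon|f|^2\tag{A2}$$

for all $v$ and $f$.

Let $S_i=\sum_{l\le i}\mu_{(l)}^2$. The log moment generating function of $T_i-S_i$ at $t$ is at most $t^2(i+2S_i)$ for $t<0$, and at most $t^2(i+2S_i)/(1-2t)$ for $0<t<1/2$ (Birgé, 2001). Chernoff's bound and Doob's inequality give, for $y>0$,

$$P(T_i\le S_i-y)\le e^{-y^2/(4i+8S_i)},\qquad P\Big(\max_{l\le i}T_l>S_i+2\sqrt{(i+2S_i)y}+2y\Big)\le e^{-y}.\tag{A3}$$

The retained directions always form an initial segment when ordered by increasing $\tau_j$.

*First inequality in (A2).* For coefficients with $\sum v_j^2\le|v|^2$, and $\xi_j=Z_j-\mu_j$, we have

$$D(A^*v)=\sum_{\text{retained}}v_j\xi_j-\sum_{\text{dropped}}v_j\mu_j .$$

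By Doob's inequality, the first sum has second moment at most $4|v|^2$. The square of the second is at most $|v|^2(r+S_{\hat\imath-1})$, because dropped directions that are not contested have $\tau_j>\epsilon_+/r$.

Let $x\ge14r$. If $S_{\hat\imath-1}>x$, then $T_i\le7r\le S_i/2$ at the first index $i$ with $S_i>x$. By (A3), this has probability at most

$$\exp\{-x^2/(16(r^2+2x))\}\le e^{-x/(48r)}.$$

Thus $ES_{\hat\imath-1}\le62r$.

*Second inequality in (A2).* The dropped directions and the kernel of $H$ contribute at most $\sqrt\epsilon|f|$ to $|D(f)|$. Let $\hat\tau$ be the largest retained $\tau_j$. By Abel summation, the retained directions contribute at most

$$2\sqrt{\hat\tau}\,\max_k\Big|\sum_{j\le k}\langle f,e_j\rangle\xi_j\Big| .$$

By Cauchy–Schwarz and Doob's $L^4$ inequality, the second moment of this term is at most $C(E\hat\tau^2)^{1/2}|f|^2$.

Let $x\ge r\epsilon$, and let $i$ be the number of contested directions with $\tau_j>x$. If $i=0$, then $\hat\tau\le x$. Otherwise $S_i\le\epsilon/x\le1$, and $\hat\tau>x$ requires $\max_{l\le i}T_l>7r$. With $y=3L_i$, the threshold in the second part of (A3) is at most $1+6(\sqrt{iL_i}+L_i)\le7r$. Hence

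$$P(\hat\tau>x)\le e^{-3L_i}\le(r\epsilon/x)^3 .$$

Integrating gives $E\hat\tau^2\le3(r\epsilon)^2$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Let $\Omega=\Omega_*$ act cell by cell, and put $w=(H+\Omega)^{-1}u$. The worst-case MSE of $\widehat\delta_\Omega(u)=Z(Aw)$ is $\|\Omega w\|_*^2+|Aw|^2$.

For every $v$, we have $\langle u,w\rangle=\langle u-A^*v,w\rangle+\langle v,Aw\rangle$. By Cauchy–Schwarz, $M(u)\ge\langle u,w\rangle^2/(\|w\|^2+|Aw|^2)$. The square root of the MSE ratio is therefore at most

$$\frac{\sqrt{(\|\Omega w\|_*^2+|Aw|^2)(\|w\|^2+|Aw|^2)}}{\langle w,\Omega w\rangle+|Aw|^2}\le\frac{\tfrac12(\|w\|^2+\|\Omega w\|_*^2)+|Aw|^2}{\langle w,\Omega w\rangle+|Aw|^2}\le\kappa .$$

The last step uses $\kappa\ge1$, which follows from $z'\Omega z\le\|z\|\,\|\Omega z\|_*$.

**Lower bound.** Suppose that every restricted model has a fit with regret at most $t^2$. We show that $\kappa\le t$. A matrix $P$ acting on cells is identified with $P\otimes I_d$. Operator norms refer to $\|\cdot\|$ unless stated otherwise.

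*Step 1: for every orthogonal projection $P$ on $\mathbb R^L$, there is an operator $\Pi$ on $\mathbb R^{L\times d}$ with $\Pi P=P$, $P\Pi=\Pi$ and $\|\Pi\|\le t$.*

Take $A=\sigma(I-P)$ and replicate this model $N$ times. The result is a restricted model. The parameter $(a_j\theta)_j$ has the same norm as $\theta$, and the target $(a_ju)_j$ has benchmark at most $M(u)$. The regret bound at $\theta=0$ supplies the moment condition of Lemma 2.

The lemma gives $\Pi_\sigma=I-JA$ with $\langle u,\Pi_\sigma\theta\rangle^2\le t^2M(u)\|\theta\|^2$. Since $M(u)\le\|u\|_*^2$ and $M(A^*v)\le|v|^2$, we obtain

$$\|\Pi_\sigma\|\le t,\qquad|(I-P)\Pi_\sigma\theta|\le t\|\theta\|/\sigma .$$

Also $\Pi_\sigma P=P$, because $AP=0$. Any limit point as $\sigma\to\infty$ has the required properties.

*Step 2: $\|P\|\le t$ for every orthogonal projection $P$ on cells.*

Appending a diagonal block of zeros and ones does not reduce the norm, so we may assume that $V=2P-I$ has trace zero. On $L^m$ cells, $m\ge2$, put $U=V^{\otimes m}$. Apply Step 1 to $(I+U)/2$ and write $\Pi=(I+U)/2+E$. Then $UE=E$ and $EU=-E$.

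Fix a tensor factor $i$. Let $V_i$ be $V$ acting on that factor, and let $U_{-i}=UV_i$. Let $\mathrm{Tr}_i$ be the normalized partial trace over the other $m-1$ factors.

For a Euclidean unit vector $w$ in those other factors, the map $\iota_w:\theta\mapsto\theta\otimes w$ is an isometry for both $\|\cdot\|$ and $\|\cdot\|_*$. Hence $\|\iota_w^*\Pi\iota_w\|\le t$. Average this operator over an orthonormal basis of the $+1$ eigenspace of $U_{-i}$. For such $w$ we have $U\iota_w=\iota_wV$, and the average of $ww'$ is $(I+U_{-i})/L^{m-1}$. Using $EU_{-i}=-EV_i$, we obtain

$$\big\|P+\mathrm{Tr}_i(E)(I-V)\big\|\le t.\tag{A4}$$

Write $E$ as a $d\times d$ array of $L^m\times L^m$ blocks $E^{kl}$. Each block has trace zero, because $UE^{kl}U=-E^{kl}$. In the normalized trace inner product, the spaces of traceless operators acting on a single factor are mutually orthogonal. The projection of $E^{kl}$ on the $i$-th such space is $\mathrm{Tr}_i(E^{kl})$. With $|\cdot|_2$ the corresponding norm, Bessel's inequality gives

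$$\sum_{i=1}^m\sum_{k,l}|\mathrm{Tr}_i(E^{kl})|_2^2\le\sum_{k,l}|E^{kl}|_2^2\le d^2(C_0t+1)^2 .$$

Here $C_0$ is the ratio of the equivalence constants between $\|\cdot\|$ and the Euclidean norm on $\mathbb R^d$, which does not depend on $m$. So some $i$ has $\mathrm{Tr}_i(E)=O(m^{-1/2})$. Letting $m\to\infty$ in (A4) proves the claim.

*Step 3: constructing the weight matrix.*

For $z\in\mathbb R^d$, define the convex function

$$F_z(\Omega)=\|z\|^2+\|\Omega z\|_*^2-2t\,z'\Omega z .$$

We need one $\Omega$ with $F_z(\Omega)\le0$ for all $z$. Suppose that there is none. The maximum of $F_z$ over a basis is coercive in $\Omega$. By compactness, there is then a finite set $z_1,\dots,z_L$ with $\min_\Omega\max_cF_{z_c}(\Omega)>0$. By the minimax theorem, some convex combination of the $F_{z_c}$ is positive everywhere. Absorbing the weights into the $z_c$, we have

$$\sum_cF_{z_c}(\Omega)>0\qquad\text{for all }\Omega.\tag{A5}$$

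Let $z$ now denote the matrix with rows $z_c'$, and let $P$ be the orthogonal projection on its column space. Choose $f$ with $\|f\|_*=1$ and $\langle f,z\rangle=\|z\|$, and set $y=\|z\|\,Pf/t$.

Since $P$ is symmetric, Step 2 bounds its dual operator norm by $t$. Hence $\|y\|_*\le\|z\|$. Also $\langle z,y\rangle=\|z\|^2/t$. The columns of $y$ lie in the column space of $z$, so $y=z\Omega'$ for some $\Omega$. For this matrix,

$$\sum_cF_{z_c}(\Omega)=\|z\|^2+\|y\|_*^2-2t\langle z,y\rangle\le0,$$

which contradicts (A5).

The required $\Omega$ therefore exists. It satisfies $z'\Omega z>0$ for all $z\ne0$, and $\kappa(\Omega)\le t$. ∎
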